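# Adaptive Nearest Neighbor Search at the Oblivious Cost: Dimension-Free Memory and Adversarial Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

One Johnson–Lindenstrauss projection followed by hashing solves $c$-approximate nearest neighbor search on $n$ points in $\mathbb R^d$ with space about $d+n^{1+\rho_u}$ and query time about $d+n^{\rho_q}$. This guarantee is lost when operations depend on earlier answers. To run Frank-Wolfe on such a data structure, [Song, Xu, Yang and Zhang, 2022] keep $\widetilde O(d)$ independent projections. We show that, for polynomially many adaptive operations, the oblivious bounds can be kept in the amortized sense.

- Our first data structure reads the points once and **discards them**. It supports adaptive queries and adaptive deletions with space $\widetilde O(d+n^{1+\rho_u+\eta})$ and query time $\widetilde O(d+n^{\rho_q+\eta})$.
- Our second data structure keeps the points and is **fully dynamic**. Insertions, deletions and queries may all be adaptive. It has the same query time and update time $\widetilde O(d+n^{\rho_u+\eta})$.

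Here $\eta>0$ is any constant, and $\rho_u\le\rho_q$ is any pair on the optimal data-dependent hashing trade-off. We make no assumption on the geometry of the data. As a consequence, Frank-Wolfe and Herding run with sublinear cost per iteration in working memory $\widetilde O(d+n^{1+\eta})$.

## 1 Introduction

Each Frank-Wolfe iteration over the convex hull of $n$ points looks for the point best aligned with the negative gradient. This is a nearest neighbor query [XSS21]. The natural way to answer it quickly is to project everything to logarithmic dimension [JL84] and apply locality-sensitive hashing (LSH) [IM98, ALRW17]. The dimension is then paid for once per vector, when the vector is read, and the original points need not be kept.

This analysis requires the operations to be independent of the randomness. An iterative algorithm builds each query from earlier answers, and such adaptivity can break both the projection [HW13, CS26] and the hashing [KMS24]. Song, Xu, Yang and Zhang [SXYZ22] restore correctness with $\widetilde O(d)$ projections, each with its own hash tables. Their queries are fast, but the data is no longer compressed, and an update would have to visit every copy.

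Two questions remain.

1. Can an adaptive data structure with sublinear query time use as little memory as a single projection?
2. Can the updates be adaptive too, at the oblivious price? This is needed whenever an algorithm removes the point it has just found, as greedy matching does.

We answer both questions positively, using three ideas.

**Secret tables that never affect an answer.** We draw a large pool of hash tables and store only a $1/d$ fraction of the points in each. A few secret tables store all the points. A query first tries a random sample of the thin tables. If that fails, it uses the secret tables to list *all* near points, so its answer does not reveal which tables are secret.

**Suspending entries.** Deletions allow the adversary to remove exactly the points that the thin tables would find. The secret tables may then produce very long lists. We therefore suspend each entry as soon as it is listed, and restore a point's entries once polylogarithmically many are suspended. To force a restoration, a point must avoid all of its thin tables over a stretch of queries. We prove that $w$ queries can arrange this for only $\widetilde O(wd)$ points, whatever has been deleted.

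**A distance test that forgets its rejections.** Without the points, candidates must be checked against sketches, and the robust sketches we build on change state as they are used. These changes could reveal which candidates the secret tables produced. We give a robust test of polylogarithmic size whose state changes only when it accepts.

**Roadmap.** Section 2 discusses related work. Section 3 states our results, and Section 4 compares them with earlier bounds and applies them to Frank-Wolfe. Section 5 concludes. Section 6 contains preliminaries. Section 7 constructs the distance test, and Section 8 constructs the tables. Section 9 combines them and proves the main theorems. Section 10 treats Herding.

## 2 Related Work

### 2.1 Frank-Wolfe Algorithms

The method is due to Frank and Wolfe [FW56]. Jaggi [Jag13] analyzes it with approximate direction search, and [BLO12] identifies Herding as a special case. Hashing-based direction search was developed in [XSS21], and [SXYZ22] made the dependence of the iteration cost on $d$ additive.

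### 2.2 Adaptive Data Structures

One approach keeps $\widetilde O(d)$ copies, takes a union bound over all queries, and samples a few copies per query [KOR98, CN20, SXYZ22, BDF+24]. It tolerates an adversary who sees the memory, which our approach does not. Our pool uses the same union bound.

Differential privacy replaces the factor $d$ by $\sqrt Q$ for $Q$ queries. For search, Feng et al. [FFL+25] need sparse neighborhoods. Andoni, Haris, Kelman and Onak [AHKO26] remove this assumption at the price of a larger exponent, and their updates are oblivious. They also observe that answers independent of the hash functions give robustness, with a query time that depends on local density. We use this principle for our secret tables.

For estimating all $n$ distances, [CSW+23] obtain space $\widetilde O(n\sqrt Q)$. Gribelyuk, Lin, Woodruff, Yu and Zhou [GLW+26] robustly track the norm of one vector in polylogarithmic space. One copy of their algorithm per point gives small memory but query time $\widetilde O(nd)$. Our distance test adapts their hierarchy of learners and the path-counting argument of [BJWY20]. Its new property is that rejections leave no trace.

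Charging rejections to acceptances resembles target charging in differential privacy [CL23]. Suspending listed entries is in the spirit of adaptive filters, which repair the false positives they encounter [BFG+18].

## 3 Adaptive Search at the Oblivious Cost

### 3.1 Problem Formulation

**Notations.** Norms are Euclidean. Points come from a universe $\mathcal U\subset\mathbb Z^d$ with coordinates bounded by $\mathrm{poly}(n)$. Both $d$ and the number $Q$ of operations are at most $\mathrm{poly}(n)$. The notation $\widetilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-\omega(1)}$. As in [SXYZ22], we count real arithmetic operations and stored numbers.

**Problem 3.1 (Adaptive $c$-ANN).** Maintain a set of at most $n$ *live* points. Given a query $q$, return the index of a live point whose distance from $q$ is at most $c$ times the smallest such distance. A computationally unbounded adversary chooses the initial set, and chooses each operation after seeing all earlier answers. It sees neither the memory nor the running time.

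### 3.2 Our Algorithms

Fix constants $c>1$, $\eta>0$ and $0\le\rho_u\le\rho_q$ with

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1}.\tag{1}$$

This is the trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten [ALRW17], which is optimal in their hashing model even for oblivious queries. Our range runs from $(\rho_u,\rho_q)=(0,\,2/c^2-1/c^4)$ to $\rho_u=\rho_q=1/(2c^2-1)$. Write

$$\mathcal T_u=n^{\rho_u+\eta},\qquad \mathcal T_q=n^{\rho_q+\eta}.$$

**Theorem 3.2 (Dimension-free memory).** There is a data structure for Problem 3.1 with the following operations.

- **Init** reads $m\le n$ points in one pass, in time $\widetilde O(m(d+\mathcal T_u))$. The points are never accessed again.
- **Delete** takes an index and runs in time $\widetilde O(\mathcal T_u)$.
- **Query** takes total time $\widetilde O(m+t(d+\mathcal T_q))$ over its first $t$ calls, for every $t$.

It uses space $\widetilde O(d+m\mathcal T_u)$ at all times. W.h.p. all answers are correct and all of these bounds hold.

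**Theorem 3.3 (Fully dynamic).** There is a data structure for Problem 3.1 that starts empty and supports insertions and deletions in amortized time $\widetilde O(d+\mathcal T_u)$. It answers queries in amortized time $\widetilde O(d+\mathcal T_q)$ and uses space $\widetilde O(nd+n\mathcal T_u)$. W.h.p. all answers are correct and all of these bounds hold.

## 4 Convergence and Runtime Analysis

Table 1 compares these results with earlier work.

| References/Statements | Space | Query time | Update time |
|---|---|---|---|
| [JL84] with [ALRW17], oblivious only | $d+n^{1+\rho_u}$ | $d+n^{\rho_q}$ | $d+n^{\rho_u}$ |
| [SXYZ22], with $\rho_u=0$ | $dn$ | $d+n^{\rho_q}$ | not given |
| [CSW+23], with $Q\le d$ | $d+n\sqrt Q$ | $d+n$ | not given |
| [FFL+25] | $dn+s\sqrt Q\,n^{1+\rho}$ | $dsn^\rho$ | $s\sqrt Q\,n^\rho$ per deletion |
| [AHKO26] | $dn+\sqrt Q\,n^{1+\rho'}$ | $dn^{\rho'}$ | $d\sqrt Q\,n^{\rho'}$, oblivious |
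| Theorem 3.2 | $d+n^{1+\rho_u}$ | $d+n^{\rho_q}$ | $n^{\rho_u}$ per adaptive deletion |
| Theorem 3.3 | $dn+n^{1+\rho_u}$ | $d+n^{\rho_q}$ | $d+n^{\rho_u}$, adaptive |

*Table 1. Logarithmic factors and $n^\eta$ are omitted, and our times are amortized. Here $\rho=\rho(c)$ is the LSH exponent, $\rho'=\min_k\max\{\rho(c^{1/k}),1/k\}$, and $s$ is an assumed bound on the number of approximate neighbors.*

**Theorem 4.1 (Frank-Wolfe).** Fix $\delta\in(0,1)$ and $0<\eta\le\delta^2/80$. Let $S$ be a set of $n$ points in the unit ball, with diameter $D_{\max}$. After preprocessing in time $\widetilde O(nd+n^{1+\eta})$, the following holds w.h.p. for any adaptive sequence of objectives with $\mathrm{poly}(n)$ iterations in total.

If $f$ is convex and $\beta$-smooth, and $\|\nabla f\|\le G$ on $\mathrm{conv}(S)$, then $T\ge1$ iterations give

$$f(w_T)-\min_{\mathrm{conv}(S)}f\le\frac{2\beta D_{\max}^2}{T+2}+\delta G.$$

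Each iteration evaluates one gradient, fetches one vertex, and takes amortized time $\widetilde O(d+n^{1-\delta^2/20})$. The working memory is $\widetilde O(d+n^{1+\eta})$.

*Proof.* Apply Theorem 3.2 to the unit vectors $(s,\sqrt{1-\|s\|^2})$, with $c^2=1+\delta/3$ and $\rho_u=0$. Then $\rho_q=1-(\delta/(3+\delta))^2\le1-\delta^2/16$, which gives the stated costs.

At $w_t$, query the unit vector $(-\nabla f(w_t)/\|\nabla f(w_t)\|,0)$, stopping if the gradient vanishes. For unit vectors, $\|a-b\|^2=2-2\langle a,b\rangle$. Hence the returned vertex $s_t$ has inner product within $2(c^2-1)=2\delta/3$ of the maximum. Rounding to a polynomially fine grid keeps this error below $\delta$.

Set $w_{t+1}=w_t+\gamma_t(s_t-w_t)$ with $\gamma_t=2/(t+2)$. By convexity and smoothness, the optimality gap $h_t$ satisfies

$$h_{t+1}\le(1-\gamma_t)h_t+\gamma_t\delta G+\gamma_t^2\beta D_{\max}^2/2.\tag{2}$$

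Induction gives $h_t-\delta G\le2\beta D_{\max}^2/(t+2)$ for $t\ge1$. ∎

## 5 Conclusion

Adaptive queries and deletions can be handled within the time and memory of one projection followed by hashing. Adaptive insertions can be handled within the same time if the points are kept. We do not know how to support adaptive insertions without keeping the points. Worst-case query time and the range $\rho_u>\rho_q$ are also left open. Our logarithmic factors are large, and we have not tried to reduce them.

## 6 Preliminary

### 6.1 Notations

Let $\ell=\lceil\log_2(nQ)\rceil=\Theta(\log n)$, with $n$ sufficiently large. The constant $\epsilon>0$ is chosen in Section 8 and is small in terms of $c$ and $\eta$. We pad $d$ to a power of two.

### 6.2 Efficient Transformations

**Lemma 6.1 (Theorem 1.1 of [CN22]).** Let $\widehat z=(HD^1z,\dots,HD^bz)\in\mathbb R^{bd}$, where $H$ is the $\pm1$ Hadamard matrix and the $D^j$ are independent diagonal standard Gaussian matrices. Let $F$ be $1$-Lipschitz and $\kappa,\delta\in(0,1/2)$. Suppose $b\ge C\kappa^{-2}\log^5(d/\kappa)\log(1/\delta)$ for a suitable absolute constant $C$. Then with probability at least $1-\delta$, every $z$ with $\|z\|\le1$ satisfies

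$$\Big|\operatorname*{avg}_iF(\widehat z_i)-\mathbb E_{Z\sim\mathcal N(0,\|z\|^2)}F(Z)\Big|\le\kappa.$$

We take $\kappa=\ell^{-8}$ and $\delta=e^{-\ell^2}$, and apply the lemma to the four functions

$$\frac{\min\{t^2,\ell^2\}}{2\ell},\qquad(|t|-\ell+1)_+,\qquad e^{-t^2/2},\qquad e^{-(1+\epsilon)^2t^2/2}.$$

From now on we fix a map for which all four conclusions hold. Storing the map and computing $\widehat z$ both cost $\widetilde O(d)$. We compute $\widehat z$ once for each arriving vector, and afterwards only read some of its coordinates.

**Lemma 6.2 (Projections).** Let $\Pi_0z$ consist of $k=\ell^6$ independent uniformly random coordinates of $\widehat z$, divided by $\sqrt k$. For every $z$:

- $\|\Pi_0z\|\ge\|z\|/(1+\epsilon)$ w.h.p.;
- $\|\Pi_0z\|\le(1+\epsilon)\|z\|$ with probability at least $1/2$.

*Proof.* Let $\|z\|=1$. By the first function, $\min\{\widehat z_i^2,\ell^2\}$ has average $1\pm o(1)$. By Hoeffding's inequality, its sample average is $1\pm\epsilon/2$ except with probability $e^{-\Omega(\ell^2)}$. This gives the lower bound. By the second function, at most a $2\ell^{-8}$ fraction of the coordinates exceed $\ell$ in absolute value. With probability $1-o(1)$ none of them is sampled, which gives the upper bound. ∎

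**Lemma 6.3 (Features).** There are constants $\tau$ and $g>0$ with the following property. For each $R>0$, every point $x$ has a feature function $\psi_x(\omega)\in[-1,1]$ of a random $\omega$, computable from $\widehat x$ in constant time, such that

- $\mathbb E_\omega[\psi_x\psi_q]\ge\tau+g$ if $\|x-q\|\le R$;
- $\mathbb E_\omega[\psi_x\psi_q]\le\tau-g$ if $\|x-q\|\ge(1+\epsilon)R$.

*Proof.* We use random Fourier features [RR07] on one coordinate. Let $\omega=(i,w,\varphi)$, with $i$ a uniform coordinate, $w\sim\mathcal N(0,1)$, and $\varphi$ uniform in $[0,2\pi]$. Put $\psi_x(\omega)=\cos(w\widehat x_i/R+\varphi)$. For $z=x-q$,

$$\mathbb E[\psi_x\psi_q]=\tfrac12\operatorname*{avg}_i\exp(-\widehat z_i^2/2R^2).$$

This is nonincreasing along each ray in $z$. When $\|z\|=aR$ with $a\in\{1,1+\epsilon\}$, the last two functions show that it equals $\frac12(1+a^2)^{-1/2}\pm o(1)$. ∎

## 7 Lazy Distance Testing

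### 7.1 Main Result

**Theorem 7.1.** Given $\widehat x$ and $R>0$, one can build a *tester of radius $R$* in time and space $\widetilde O(1)$. Given $\widehat q$, the tester accepts or rejects, and **a rejection leaves its state unchanged**.

Suppose at most $Q$ calls are made by an adaptive caller who sees only the verdicts. Then w.h.p. every call takes time $\widetilde O(1)$, every $q$ with $\|x-q\|\le R$ is accepted, and every $q$ with $\|x-q\|\ge(1+\epsilon)R$ is rejected.

### 7.2 Algorithm

Let $\theta=\ell^{-4}$. The tester has functions $v_0,\dots,v_\ell$ of $\omega$ with values in $[-1,1]$. The function $v_0=\psi_x$ never changes, and the others start at zero. For each $i<\ell$ it stores a sample $\Omega_i$ of $\theta^{-7}$ independent draws of $\omega$, together with the values of $v_i$ and $v_{i+1}$ on $\Omega_i$. It also stores the number of acceptances so far.

A call with $a=\psi_q$ proceeds as follows.

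1. Draw a fresh sample $\Omega_\ell$ of the same size.
2. For $i=0,\dots,\ell-1$, repeat the following *level-$i$ step* while the average of $a(v_i-v_{i+1})$ over $\Omega_i$ exceeds $2\theta$ in absolute value. Let $\sigma$ be the sign of that average. For every $j>i$, replace $v_j$ by $v_j+\sigma\theta a$, clipped pointwise to $[-1,1]$.
3. Let $y$ be the average of $av_\ell$ over $\Omega_\ell$. Draw $\xi\sim\mathrm{Exp}(1)$, and accept if $y+8\ell\theta\xi\ge\tau$.
4. On rejection, undo all changes. On acceptance, *renew* every level $i\ge1$ for which $2^{\ell-i}$ divides the number of acceptances: set $v_i=0$ and redraw $\Omega_i$.

When level $i$ is renewed, so are all deeper levels. The values needed on a new sample are therefore zero. In particular $v_\ell=0$ at the start of every call. All updates are pointwise, so they can be carried out on the stored values.

### 7.3 Proof of Theorem 7.1

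Call a sample average *accurate* if it is within $\theta$ of the corresponding expectation. For the first two parts of the proof, suppose that all averages computed so far are accurate.

**Progress.** A level-$i$ step has $\sigma\,\mathbb E[a(v_i-v_{i+1})]\ge\theta$. It therefore lowers $\mathbb E(v_i-v_{i+1})^2$ by at least $2\theta^2-\theta^2=\theta^2$, since clipping can only move $v_{i+1}$ closer to $v_i$. A step at a level below $i$ applies the same pointwise $1$-Lipschitz map to both functions. A step at a level above $i$ changes neither.

This potential is at most $1$ initially and whenever level $i+1$ is renewed. The lifetime of a sample $\Omega_i$ covers at most two lifetimes of level $i+1$. Consequently:

- each call makes at most $\theta^{-2}$ level-$i$ steps;
- the accepted calls in the lifetime of $\Omega_i$ make at most $2\theta^{-2}$ level-$i$ steps in total.

After Step 2 we have $|\mathbb E[a(v_i-v_{i+1})]|\le3\theta$ for every $i$. Summing gives

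$$|y-\mathbb E[av_0]|\le4\ell\theta.\tag{3}$$

By Lemma 6.3, a query within distance $R$ is accepted. A query at distance at least $(1+\epsilon)R$ is accepted only if $\xi=\Omega(\ell^3)$, which w.h.p. never happens.

**Few calls depend on a given sample.** Call a call *eligible* if

$$\mathbb E[av_0]+4\ell\theta+8\ell\theta\xi\ge\tau.$$

Eligibility is determined by $x$, $q$ and $\xi$. By (3), an ineligible call is rejected. The thresholds on $\xi$ for eligibility and for acceptance differ by at most $1$. Hence, given eligibility and everything that happens before $\xi$ is drawn, a call is accepted with probability at least $1/e>1/3$.

Fix one sample $\Omega$ of a level $i<\ell$. A call in its lifetime is *charged* if it is eligible and makes a level-$i$ step. At most $2\theta^{-2}$ charged calls are accepted. By a Chernoff bound, w.h.p. at most $12\theta^{-2}$ calls are charged before the first inaccurate average.

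**Accuracy.** Consider a moment at which an average over $\Omega$ is computed and all earlier averages were accurate. Its *record* consists of:

- the indices of the earlier charged calls and the signs of their level-$i$ steps;
- the index of the current call and the signs of its level-$i$ steps so far.

On the event above, the record has $O(\theta^{-4})$ bits.

Fix all randomness other than $\Omega$, including the caller's. The record lets us replay the execution without $\Omega$. Ineligible calls are rejected and change nothing. In eligible calls and in the current call, the record supplies the level-$i$ steps. Thus the function being averaged belongs to a list of $2^{O(\theta^{-4})}$ functions that does not depend on $\Omega$.

These functions take values in $[-2,2]$. By Hoeffding's inequality, each has an inaccurate average with probability at most $2e^{-\theta^{-5}/8}$. The sample $\Omega_\ell$ is independent of the one function averaged over it. A union bound over the lists and over the $2^{O(\ell)}$ samples shows that w.h.p. there is no first inaccurate average. ∎

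## 8 LSH-JL Tables

This section gives a version of the data-dependent trees of [AR15, ALRW17]. The recentering of dense clusters, the Gaussian filters and the exponents are theirs. We include a proof because we need two additional properties: the work bound must survive arbitrary deletions, and a thinned copy must be cheap to build.

### 8.1 Main Result

Scale the search radius to $1$. For a query $q$, call $x$ *near* if $\|x-q\|\le1+\epsilon$, and *valid* if $\|x-q\|\le c/(1+\epsilon)^2$.

Each table has its own projection $\Pi=(1+\epsilon)^{-2}\Pi_0$. Put $c_1=c/(1+\epsilon)^5$. We say that $x$ *looks close* if $\|\Pi(x-q)\|\le c_1$, and *looks far* otherwise. Set

$$L=\lceil n^{\rho_u+\eta/2}\rceil,\qquad M=n^{\rho_q-\rho_u+\eta/2}.$$

**Lemma 8.1.** For every set $X$ of $m\le n$ points there is a distribution over tables. A table defines a set $\mathrm{Match}(q)\subseteq X$ and a work $W(q)\ge1$ for every $q$, and has the following properties.

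1. For fixed $q$, each near point lies in $\mathrm{Match}(q)$ with probability at least $1/L$.
2. For fixed $q$, we have $\mathbb E\,W(q)\le M$, and w.h.p. every point that looks close is valid.
3. A *full copy* takes time and space $\widetilde O(m)$ to build. Its entries can be removed and restored in time $\widetilde O(1)$. It lists the present entries of $\mathrm{Match}(q)$ in time $\widetilde O(1)$ each, plus overhead $\widetilde O(W(q))$.
4. Let $Z$ contain each point of $X$ independently with probability $1/d$, independently of the table. W.h.p. a *thin copy* on $Z$ takes time and space $\widetilde O(1+m/d)$ to build and supports deletions in time $\widetilde O(1)$. For every $q$, a *probe* takes time $\widetilde O(W(q))$ and returns either a live point of $Z$ that looks close, or `empty`. It returns `empty` only if $\mathrm{Match}(q)$ contains no live point of $Z$.

A full copy needs only the projections $\Pi x$. A thin copy needs them for $\widetilde O(1+m/d)$ points, whose indices are chosen before the data is read.

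### 8.2 Algorithm

Let $\alpha_0=1-1/c^2$. The solutions of (1) with $\rho_u\le\rho_q$ are

$$\rho_u=\frac{(u-\alpha_0)^2}{1-\alpha_0^2},\qquad\rho_q=\rho_u+1-u^2,\qquad u\in[\alpha_0,1].\tag{4}$$

Let $s$ be a large constant and $\Lambda=e^{s^2/2}$. For standard Gaussians $G,G'$ with correlation $\alpha$, let

$$F(\alpha)=\Pr[G'\ge us\mid G\ge s].$$

The function $F$ is nondecreasing by Slepian's inequality. The standard bivariate Gaussian tail estimate gives, for fixed $0\le\alpha<u$,

$$F(\alpha)=\Lambda^{-(u-\alpha)^2/(1-\alpha^2)+o_s(1)}.\tag{5}$$

Here $o_s(1)$ tends to zero as $s\to\infty$. Put $\gamma=\epsilon^2F(3\epsilon)/4$ and $m_0=k^2\ell^2$.

In the rest of this section, $y$ and $q$ denote projected points in $\mathbb R^k$. The table is a tree in which each point follows at most one path.

To *group* a set around a center $o$, put the points within distance $\epsilon$ of $o$ into a *small leaf*. Divide the others into *shell nodes*

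$$(1-\epsilon)\sigma<\|y-o\|^2\le\sigma,$$

where $\sigma$ is an integer power of $1-\epsilon$.

The root partitions space by a randomly shifted grid of side $k$, and groups each nonempty cell around its center. A shell node becomes a leaf if it has $h=\lceil\log_\Lambda n\rceil$ hash nodes above it, or if it has depth $\ell^2$.

Every point has an independent uniform priority in $[0,1]$ for each depth. Any other shell node takes its $m_0$ points of lowest priority at its depth, or all its points if it has fewer. It computes their average of $\bar y\bar y^\top$, where $\bar y=(y-o)/\|y-o\|$, and then takes one of two forms.

**Split node.** Suppose the top eigenvalue is at least $\gamma$, with unit eigenvector $e$. For each sign, the points with $\pm\langle\bar y,e\rangle\ge\sqrt\gamma/2$ are *recentered*: they are grouped around $o\pm\frac14\sqrt{\gamma\sigma}\,e$. The other points *stay* in one child with the same $o$ and $\sigma$.

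**Hash node.** Otherwise, draw $\zeta$ uniformly from $\{0,\epsilon,\dots,\lceil c^2/\epsilon\rceil\epsilon\}$ and lift each point to the unit vector

$$\widetilde y=\frac{\big(y-o,\ \sqrt\zeta,\ \sqrt{\sigma-\|y-o\|^2},\ 0\big)}{\sqrt{\sigma+\zeta}}.$$

Draw $\lceil1/\Pr[G\ge s]\rceil$ standard Gaussian vectors $g_i$. A point goes to the first child $i$ with $\langle g_i,\widetilde y\rangle\ge s$, and is dropped if there is none. The children keep $o$ and $\sigma$.

**Query walk.** The query visits the groups of its own grid cell, and all children of every split node it reaches. At a hash node, let

$$D=\sigma+\|q-o\|^2+2\zeta.$$

This branch of the walk continues only if $\zeta$ is the least allowed value that makes $D\ge c_1^2$. In that case, let $\widetilde q$ be the vector $\frac{2\sqrt{\sigma+\zeta}}{D}(q-o,\sqrt\zeta,0)$, which has norm at most $1$, completed to a unit vector in the last coordinate. The walk visits every child with $\langle g_i,\widetilde q\rangle\ge us$.

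The walk opens every leaf it reaches, except small leaves with $\|q-o\|>1+\epsilon$. The set $\mathrm{Match}(q)$ consists of the points in opened leaves that look close. The work $W(q)$ is the number of visited nodes plus the number of points in opened leaves that look far.

### 8.3 Proof of Lemma 8.1

**Shape of the tree.** Given the point set of a node, its sample is a uniform subset. Hoeffding's inequality, applied to each matrix entry, shows that w.h.p. every sampled matrix is within $\gamma/2$ in operator norm of the average over its whole node. Since $W(q)\le\mathrm{poly}(n)$ always, the complementary event adds only $o(1)$ to $\mathbb E\,W(q)$.

At a hash node, the true matrix then has norm at most $2\gamma$. At a split node, the average of $\langle\bar y,e\rangle^2$ is at least $\gamma/2$, so at least a $\gamma/4$ fraction of the points are recentered. A path therefore has $O(\log n)$ stays.

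Recentering lowers $\|y-o\|^2$ by at least $\gamma\sigma/16$. This squared distance starts below $k^3$, and the path ends once it is at most $\epsilon^2$. A path therefore has $O(\log k)$ recenterings, and the depth limit is never reached.

**Near points.** Expanding the inner product at a hash node gives

$$1-\frac{\|y-q\|^2}{D}-\epsilon\ \le\ \langle\widetilde y,\widetilde q\rangle\ \le\ 1-\frac{\|y-q\|^2}{D}.\tag{6}$$

By Lemma 6.2, a near point has $\|y-q\|\le1$ with probability at least $1/2$. It then shares the query's cell with probability at least $1-k^{-1/2}\ge1/2$.

At each hash node on its path, $\zeta$ has the required value with probability $\Omega(\epsilon/c^2)$. In that case (6) gives correlation at least $\alpha_1=1-1/c_1^2-\epsilon$. The point then enters a visited child with probability at least $(1-1/e)F(\alpha_1)$. If the walk reaches a leaf containing the point, that leaf is opened. By (5), the point is matched with probability at least

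$$\Omega\big(n^{-(u-\alpha_1)^2/(1-\alpha_1^2)-o_s(1)}\big).\tag{7}$$

**Points that look far.** Opened small leaves contain none, since $1+2\epsilon\le c_1$. Consider a hash node at which the walk continues.

If $D\le c_1^2/(1-3\epsilon)$, then by (6) every point that looks far has correlation at most $3\epsilon$.

Otherwise $\zeta=0$, because a positive least value would give $D<c_1^2+2\epsilon$. The mean square of the correlations is then at most $2\gamma$. All but a $2\gamma/\epsilon^2\le1/2$ fraction of the node's points have correlation at most $\epsilon$. By (6), each of these has $\|y-q\|^2\ge(1-2\epsilon)D>c_1^2$, and so looks far. The exceptions are thus at most a $4\gamma/\epsilon^2=F(3\epsilon)$ fraction of the points that look far.

In both cases, the expected fraction of far-looking points that pass to visited children is at most $2F(3\epsilon)$. Their expected number in opened leaves is at most

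$$n\,(2F(3\epsilon))^h=O\big(n^{1-(u-3\epsilon)^2+o_s(1)}\big).\tag{8}$$

**Visited nodes.** The *pattern* of a path records its initial group and the depth, sign and new group of each recentering. There are $\ell^{O(\log k)}=n^{o(1)}$ patterns. Within one pattern, the walk branches only at hash nodes, where it visits at most $\Lambda^{1-u^2+o_s(1)}$ children in expectation. The expected number of visited nodes is therefore at most

$$n^{1-u^2+o_s(1)+o(1)}.\tag{9}$$

Choose $\epsilon$ small and then $s$ large. By (4), the bounds (7)–(9) give Part 1 and $\mathbb E\,W(q)\le M$. The rest of Part 2 follows from Lemma 6.2.

**Full and thin copies.** For Part 3, store the tree and keep each leaf as a doubly linked list.

For Part 4, let $Z'$ be the set of points with some priority at most $1/d$. W.h.p. $|Z\cup Z'|=\widetilde O(1+m/d)$. Route these points down the same tree. Expand a node only if at least $m_0$ of its points have priority at most $1/d$ at its depth. The sample of such a node lies in $Z'$, so we can compute the node exactly. By Chernoff bounds, w.h.p. every unexpanded non-leaf node has at most $2m_0d$ points of $X$ and at most $4m_0$ points of $Z$.

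A probe follows the query walk. It scans the live points of $Z$ in unexpanded nodes and opened leaves, and stops at the first one that looks close. This takes time $\widetilde O(W(q))$. If it finds nothing, then $\mathrm{Match}(q)$ contains no live point of $Z$. ∎

## 9 The Adaptive Data Structure

We first solve the problem at one radius, scaled to $1$. The answer must be either $\bot$ or a live point within distance $c/(1+\epsilon)$. It may be $\bot$ only if no live point is within distance $1$.

### 9.1 Algorithm

Give each point an *inner tester* of radius $1$ and an *outer tester* of radius $c/(1+\epsilon)^2$. If $m<d$, running all inner testers answers a query in time $\widetilde O(d)$. So assume $m\ge d$, and put

$$\lambda=\ell^2,\qquad K=d\lambda,\qquad P=KL,\qquad W_0=1000LM.$$

**Init.**

1. Let $[P]$ index independent tables from Lemma 8.1.
2. For each point $x$, draw $A(x)\subseteq[P]$ by including each index independently with probability $1/d$. Build a thin copy of table $j$ on $\{x:j\in A(x)\}$.
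3. Draw a secret set $J\subseteq[P]$ in the same way. Build a full copy of table $j$ for each $j\in J$.

**Delete.** Remove the point from every copy that contains it, and discard its suspended entries.

**Query.**

- *Stage 1.* Draw a fresh subset of $[P]$ at rate $1/d$ and probe its thin copies. Run the outer tester once on each point returned. If one accepts, return that point.
- *Stage 2.* For each $j\in J$, probe thin copy $j$. If the result is `empty`, list the matches in full copy $j$ and *suspend* (remove) every listed entry. Then run the inner tester once on each listed point. For each point that now has at least $\lambda/10$ suspended entries, restore all of them. Return the accepted point of least index, or $\bot$ if there is none.

A probe, or the overhead of a listing, is cut off after $\widetilde O(W_0)$ steps. The cutoff is chosen so that it never applies when $W_j(q)\le W_0$. A probe that is cut off returns `timeout`. Probes are deterministic and change no state.

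### 9.2 The Pool

Call table $j$ *bad for $q$* if $W_j(q)>W_0$ or if some invalid point looks close in it.

**Lemma 9.1.** W.h.p. the following hold for every $q\in\mathcal U$.

1. Each near point is matched in at least $K/2$ tables.
2. At most $K/100$ tables are bad.
3. $\sum_j\min\{W_j(q),W_0\}\le2PM$.

*Proof.* By Lemma 8.1 and Markov's inequality, the three expectations are at least $K$, at most $K/500$, and at most $PM=KW_0/1000$. By Chernoff bounds, each statement fails with probability $e^{-\Omega(K)}$ for fixed $q$ and $x$. Since $\log(m|\mathcal U|)=O(d\ell)=o(K)$, a union bound finishes the proof. ∎

### 9.3 Correctness

Define the *ideal run* by replacing Stage 2 with the following procedure: run the inner tester of every live point, and return the accepted point of least index, or $\bot$. **The ideal run is independent of $J$.** We couple it with the real run by using the same randomness, with each tester's per-call coins indexed by the query number.

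For a query $q_t$ of the ideal run, let $B_t\subseteq[P]$ be the set of tables whose probe would not return `empty`. For $x\in X$ and an interval $I$ of Stage 2 queries, define

$$C_t(x)=\{j\notin B_t:x\in\mathrm{Match}_j(q_t)\},\qquad C_I(x)=\bigcup_{t\in I}C_t(x).$$

Part 4 of Lemma 8.1 gives

$$A(x)\cap C_t(x)=\emptyset\quad\text{whenever $x$ is live at query $t$}.\tag{10}$$

**Lemma 9.2.** W.h.p. the ideal run has the following properties.

1. All testers meet the guarantee of Theorem 7.1.
2. Whenever Stage 2 is reached, $|B_t|\le K/50$.
3. Whenever Stage 2 is reached and $x$ is near, $J\cap C_t(x)$ contains at least $\lambda/4$ tables that are not bad.
4. $|J\cap C_I(x)|\le2|C_I(x)|/d+\lambda/20$ for all $x$ and $I$.
5. At each query, the sum of $\min\{W_j(q_t),W_0\}$ over $J$ and over the Stage 1 sample is $O(\lambda LM)$.

*Proof.* The rest of the system sees only a tester's verdicts, so Theorem 7.1 gives Part 1.

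If $|B_t|>K/50$, then at least $K/100$ tables in $B_t$ are not bad, and each of them returns a valid point. The fresh sample misses all of these with probability at most $e^{-\lambda/100}$. Otherwise an outer tester accepts. This gives Part 2.

When Stage 2 is reached and $x$ is near, $C_t(x)$ therefore contains at least $K/2-K/50-K/100$ tables that are not bad. The set $J$ is independent of the ideal run, and each Stage 1 sample is independent of its query. Parts 3, 4 and 5 now follow from Lemma 9.1 and Chernoff bounds. There are polynomially many events, each failing with probability $e^{-\Omega(\lambda)}$. ∎

**Lemma 9.3.** On the event of Lemma 9.2, the two runs give the same answers, and these answers are correct.

*Proof.* The ideal answers are correct by Part 1. We show by induction that the answers and the tester states agree in the two runs. Deletions and Stage 1 are the same in both.

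At the start of Stage 2, every point has fewer than $\lambda/10$ suspended entries. By Part 3, the real run lists every live near point. A live point that it does not list is therefore not near, and is rejected in the ideal run. **This rejection leaves the tester unchanged**, so omitting the call has no effect. The listed points are tested with the same states and coins in both runs. ∎

### 9.4 Running Time

It remains to bound the number of listed entries. We first prove a property of the sets $A(x)$ that holds for all sequences of queries at once.

Let $\Sigma=((q_1,B_1),\dots,(q_w,B_w))$ be any sequence with $q_i\in\mathcal U$, $B_i\subseteq[P]$ and $|B_i|\le K$. Define $C_i(x)$ from $(q_i,B_i)$ as above. Let $i(x)\ge0$ be the largest index for which $C_1(x)\cup\dots\cup C_{i(x)}(x)$ is disjoint from $A(x)$. Put

$$V_\Sigma(x)=\frac{|C_1(x)\cup\dots\cup C_{i(x)}(x)|}{d},\qquad Y_\Sigma(x)=V_\Sigma(x)\cdot\mathbf 1[V_\Sigma(x)\ge\lambda/40].$$

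**Lemma 9.4.** W.h.p. every such sequence, of any length $1\le w\le Q$, satisfies

$$\sum_{x\in X}Y_\Sigma(x)=O(wK\ell).$$

*Proof.* Fix the tables and $\Sigma$. The variables $V_\Sigma(x)$ are then independent across $x$. If $V_\Sigma(x)\ge v$, the first prefix whose union has at least $vd$ elements must avoid $A(x)$. Hence

$$\Pr[V_\Sigma(x)\ge v]\le(1-1/d)^{vd}\le e^{-v}.$$

Comparison with an exponential variable gives

$$\mathbb E\,e^{Y_\Sigma(x)/2}\le1+\int_{\lambda/40}^\infty e^{-v/2}\,dv\le1+\frac1n.$$

It follows that $\Pr[\sum_xY_\Sigma(x)\ge2v]\le e^{1-v}$. The number of sequences of length $w$ is at most $(|\mathcal U|(P+1)^K)^w=e^{O(wK\ell)}$. Take $v$ to be a large constant multiple of $wK\ell$ and apply a union bound. ∎

**Lemma 9.5.** W.h.p., for every $t$, the first $t$ executions of Stage 2 list $O(m\lambda+tK\ell^2)$ entries in total.

*Proof.* Assume the events of Lemmas 9.2 and 9.4, and number these executions $1,\dots,t$. For each point $x$, divide them into *epochs*, ending an epoch whenever $x$ is restored. The last, unfinished epoch lists fewer than $\lambda/10$ entries of $x$. These account for the term $O(m\lambda)$.

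Let $I$ be a finished epoch of $x$. A listed entry stays suspended until the epoch ends, so the entries of $x$ listed during $I$ belong to distinct tables of $J\cap C_I(x)$. There are at least $\lambda/10$ of them. Part 4 of Lemma 9.2 therefore gives

$$\frac{|C_I(x)|}{d}\ge\frac\lambda{40},\qquad\#\{\text{entries of $x$ listed during }I\}\le\frac{4|C_I(x)|}{d}.\tag{11}$$

Fix $i\ge0$ and consider the finished epochs with length in $(2^{i-1},2^i]$. Cut $[t]$ into blocks of length $2^i$. The *window* of a block consists of that block and the next one. Assign each epoch to the window of the block in which it starts. The epoch lies inside this window, and each point has at most two epochs assigned to any one window.

Let $\Sigma$ be the sequence of pairs $(q,B)$ in a window. Lemma 9.4 applies to it by Part 2 of Lemma 9.2. Suppose an epoch $I$ of $x$ is assigned to this window. The point $x$ is listed at the end of $I$, so it is live then and at all earlier times. By (10), the prefix of $\Sigma$ ending there avoids $A(x)$. Together with (11), this gives

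$$|C_I(x)|/d\le Y_\Sigma(x).$$

The epochs assigned to a window of length $w$ thus list at most $8\sum_xY_\Sigma(x)=O(wK\ell)$ entries. The windows have total length at most $2t$, and there are $O(\ell)$ values of $i$. ∎

### 9.5 Put Things Together

*Proof of Theorem 3.2.* First consider one radius. Correctness is Lemma 9.3.

**Space.** The thin copies take space $P\cdot\widetilde O(1+m/d)=\widetilde O(mL)$, since $m\ge d$. W.h.p. $|J|=O(\lambda L)$, so the full copies also take $\widetilde O(mL)$. The testers take $\widetilde O(m)$, and the Hadamard map and the current vector take $\widetilde O(d)$.

**Preprocessing time.** When $x$ arrives, compute $\widehat x$ and initialize its testers. Record its projections for the $\widetilde O(L)$ copies that need them, and discard $x$. Sparse random subsets are generated by geometric skips, in time nearly proportional to their size. After the pass, build the copies from the recorded projections. The total time is $\widetilde O(m(d+L))$.

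**Deletions and queries.** W.h.p. each point has $\widetilde O(L)$ entries, which bounds the deletion time. A query spends $\widetilde O(d)$ computing $\widehat q$. By Part 5 of Lemma 9.2, it spends $\widetilde O(LM)$ on probes, outer tests and listing overhead. Listing, testing, suspending and restoring cost $\widetilde O(1)$ per listed entry. By Lemma 9.5, this adds $\widetilde O(m+td)$ over $t$ queries. Finally, $L=O(\mathcal T_u)$ and $LM=O(\mathcal T_q)$.

**All radii.** Build independent structures for the radii $r=(1+\epsilon)^i/c$, $i\ge0$, until $r$ exceeds the diameter of $\mathcal U$. There are $O(\ell)$ of them. Query them in increasing order and return the first answer other than $\bot$.

An answer at the first radius has distance less than $1$, so it equals $q$. If the first answer comes at a later radius $r$, then the nearest live point is farther than $r/(1+\epsilon)$, while the answer is within $cr/(1+\epsilon)$. ∎

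*Proof of Theorem 3.3.* Keep the live points and use the logarithmic method [BS80]. At the $i$-th insertion, let $2^a$ be the largest power of two dividing $i$. Replace the structures covering the last $2^a$ insertions by one new instance of Theorem 3.2, built with fresh randomness on those of the points that are still live.

At any time there are $O(\ell)$ instances, each built on at most $n$ points. Each point takes part in $O(\ell)$ constructions. The input of an instance is fixed before its randomness is drawn, so Theorem 3.2 applies to it. A query asks every instance and returns the closest answer. The additive term $\widetilde O(m)$ in each instance's query time is charged to its construction. ∎

## 10 Herding Algorithm

Herding minimizes $f(w)=\frac12\|w-\mu\|^2$ over $\mathrm{conv}(S)$ for a mean $\mu\in\mathrm{conv}(S)$ [BLO12]. Here the search error shrinks with the gradient, which improves the dependence on $\delta$.

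**Theorem 10.1.** With the assumptions on $S$ and the costs of Theorem 4.1, w.h.p. Herding satisfies

$$f(w_T)\le\frac{2D_{\max}^2}{T+2}+\frac{\delta^2}{2}$$

for every target in an adaptively chosen sequence of means.

*Proof.* Let $e_t=\|w_t-\mu\|$. Comparing the returned vertex with $\mu$ gives

$$\langle\nabla f(w_t),s_t-w_t\rangle\le-e_t^2+\delta e_t\le-f(w_t)+\delta^2/2.$$

So (2) holds with $\beta=1$ and with $\delta^2/2$ in place of $\delta G$, and the same induction applies. ∎

## References

- [AHKO26] A. Andoni, T. Haris, E. Kelman, K. Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272.
- [ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
- [AR15] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.
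- [BDF+24] M. Bateni et al. Efficient centroid-linkage clustering. NeurIPS 2024.
- [BFG+18] M. Bender et al. Bloom filters, adaptivity, and the dictionary problem. FOCS 2018.
- [BJWY20] O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS 2020.
- [BLO12] F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. ICML 2012.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- [CL23] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
- [CN20] Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. arXiv:2010.11252.
- [CN22] Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. arXiv:2203.01599.
- [CS26] E. Cohen, U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.
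- [CSW+23] Y. Cherapanamjeri, S. Silwal, D. Woodruff, F. Zhang, Q. Zhang, S. Zhou. Robust algorithms on adaptive inputs from bounded adversaries. arXiv:2304.07413.
- [FFL+25] S. Feng, Y. Feng, G. Li, Z. Song, D. Woodruff, L. Zhang. On differential privacy for adaptively solving search problems via sketching. arXiv:2506.05503.
- [FW56] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Research Logistics Quarterly, 1956.
- [GLW+26] E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.
- [HW13] M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.
- [IM98] P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
- [Jag13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML 2013.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics, 1984.
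- [KMS24] M. Kapralov, M. Makarov, C. Sohler. On the adversarial robustness of locality-sensitive hashing in Hamming space. arXiv:2402.09707.
- [KOR98] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. STOC 1998.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.
- [SXYZ22] Z. Song, Z. Xu, Y. Yang, L. Zhang. Accelerating Frank-Wolfe algorithm using low-dimensional and adaptive data structures. arXiv, July 2022.
- [XSS21] Z. Xu, Z. Song, A. Shrivastava. Breaking the linear iteration cost barrier for some well-known conditional gradient methods using MaxIP data-structures. arXiv:2111.15139.
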